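Claude

*Autonomous unpublished manuscript*

*Article*

# Sharp Worst-Case Exponents for Rejecting Discrete Hidden-Variable Networks: Minimum Information Inequalities, Inflation, and Sample Size

**Abstract**

Complete hierarchies of inequalities can reject any incompatible hypothesis about hidden common causes. We determine the worst-case cost of such a rejection. We consider networks in which independent hidden sources are the only parents of finite-valued observed variables, each with at most $r\geq2$ parents. The data lie at a fixed, sufficiently small total variation distance from the model, and $h$ is the logarithm of the number of joint outcomes. A convex minimum information (minInf) inequality, defined on replicas that share marginals with the data, needs order $h^{2^{r-1}}$. The inflation hierarchy needs order $h^{2^r}$. A statistical test designed for a given alternative needs $h^{2^r}$ samples. These bounds are sufficient for every such network. Up to powers of $\log h$, they are necessary for the network stating that $r+1$ variables have no common ancestor. The distance to the model can be approximated in time $\exp(O(h^{2^r}))$, and this exponent is optimal under the Exponential Time Hypothesis. For the triangle network, the four exponents are 2, 4, 4, and 4. The lower bounds come from encoding any binary linear system with $N$ unknowns and at most $N^3$ equations in a distribution with $h=O(N^{1/2^r}\log N)$. The distance of this distribution from the model measures how far the system is from being solvable.

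**Keywords:** causality; hidden variables; common ancestors; entropic inequalities; minimum information; inflation; exchangeable arrays; sample complexity

**MSC:** 62H22; 62D20; 94A17; 60G09; 68Q17

## 1. Introduction

When some causes are hidden, a causal structure constrains the observed distribution through inequalities, and one violated inequality rejects the structure [1–3]. Entropic inequalities are convenient because their form does not depend on how many values the variables take. Chicharro [4] enlarged this class with minimum information (minInf) terms. In such a term, a mutual information is minimized over all distributions that keep certain marginals of the data, as in the unique information of [5]. That work leaves open which sets of tests retain all inference power, how minInf tests compare with tests on inflated graphs, and how they scale to high-dimensional data.

These are largely questions about cost, since a complete method exists. The inflation test of order $n$ asks whether the data can be extended to a system with $n$ copies of each hidden source [6]. Navascués and Wolfe [7] proved that a distribution passing this test is within $O(n^{-1/2})$ of the model in Euclidean norm (see also [8]). Converting to total variation, the distance that governs statistical tests, loses the square root of the number of joint outcomes. The guaranteed order is therefore proportional to that number.

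Much better bounds are known for Bell scenarios with independent settings, where the model is convex. There a logarithmic order suffices, and the resulting quasi-polynomial time for approximating the value of a game is essentially optimal under the Exponential Time Hypothesis (ETH) [9,10]. We know of no published counterpart for networks with several shared sources, even for the triangle [11].

We determine the worst-case exponents for networks with finite-valued observed variables, no arrows between them, and at most $r\geq2$ hidden parents per variable. Table 1 summarizes Theorems 1 and 2. The cost is polynomial in the logarithm $h$ of the number of outcomes, or quasi-polynomial in that number in the case of running time. The degree doubles with each additional hidden parent, and the lower bounds show that this doubling cannot be avoided.

**Table 1.** Worst-case cost for distributions at distance $\varepsilon$ from the model, with $r\geq 2$ fixed. The middle column holds for every network with at most $r$ parents per variable and every fixed $\varepsilon>0$. The last column holds for the network $G_r$ of Section 2.1, a constant $\varepsilon_r>0$, and arbitrarily large $h$.

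| Resource | Sufficient | Necessary |
|---|---|---|
| Order of the minInf test | $O(h^{2^{r-1}})$ | $h^{2^{r-1}}/\mathrm{polylog}\,h$ |
| Order of the inflation test | $O(h^{2^r})$ | $h^{2^r}/\mathrm{polylog}\,h$ |
| Samples, for a given alternative | $O(h^{2^r})$ | $h^{2^r}/\mathrm{polylog}\,h$ |
| Logarithm of the time to approximate the distance | $O(h^{2^r})$ | $h^{2^r-\delta}$ for all $\delta>0$, under ETH |

Our main contribution is the lower bounds, together with the fact that they are attained. They use tools from the theory of probabilistic proofs:

- the square-root protocol for inner products of Aaronson and Wigderson [12];
- recursive composition of proofs [13,14];
- proximity tests and masking for interleaved codes [15,16].

We arrange these tools so that each square root costs exactly one hidden parent, and so that the observed distribution does not depend on the solution being verified. The upper bounds extend the chain-rule proof of finite de Finetti theorems [10,17] to the Aldous–Hoover representation of arrays [18]. Other quantitative versions of that representation appear in [19].

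The paper proceeds as follows. Section 2 reviews networks, inflation, and the results that we cite. Section 3.1 introduces the minInf test. Section 3.2 converts finite arrays into network models, and Section 3.3 derives the upper bounds. Sections 3.4 and 3.5 encode linear systems in distributions, and Section 3.6 derives the lower bounds.

## 2. Methods

### 2.1. Networks and Compatible Distributions

A *network* $G$ has finitely many hidden sources $U_j$ and observed variables $X_v$. The parents of $X_v$ are the sources in a nonempty set $S_v$, and there are no other arrows. Each $X_v$ takes values in a finite set $\mathcal X_v$ with at least two elements. We write $\mathcal X=\prod_v\mathcal X_v$ and $h=\log|\mathcal X|$, with natural logarithms.

A distribution on $\mathcal X$ is *compatible* with $G$ if it is the law of $(\varphi_v(U_{S_v}))_v$ for some independent sources and measurable functions $\varphi_v$. Private noise can be stored in any parent, so deterministic mechanisms are no restriction. Let $\mathcal M(G)$ be the set of compatible distributions, let $\|\cdot\|$ denote total variation distance, and define

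$$d_G(P)=\inf_{R\in\mathcal M(G)}\|P-R\|.$$

The network $G_r$ has sources $U_0,\dots,U_r$ and variables $X_0,\dots,X_r$, and $X_v$ has every source except $U_v$ as a parent. Thus $G_2$ is the triangle.

This network is the null hypothesis for inferring a common ancestor [3]. Suppose that no node of a directed acyclic graph is an ancestor of all its $r+1$ observed variables, counting each node as its own ancestor. Every noise term then fails to influence some $X_v$ and can be stored in $U_v$. Hence the observed distribution is compatible with $G_r$.

### 2.2. Arrays of Replicas and the Inflation Test

An *array of order $n$* has one entry $X_v^i$ for each $v$ and each $i\in\{0,\dots,n-1\}^{S_v}$. The index $i$ chooses a copy of each parent of $X_v$. Choosing a copy of every source determines a *cell*, which contains one entry of each variable. The *diagonal* cell $X^m$ uses copy $m$ of every source. We write $X^*$ for the collection of entries that have no index equal to zero.

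The law of an array is *symmetric* if it is invariant under permuting the copies of each source separately. A distribution $P$ *passes the inflation test of order $n$* if some symmetric array has diagonal cells with joint law $P^{\otimes n}$ [7].

A compatible $P$ generates a symmetric array, by applying its mechanisms to independent copies of its sources. In this array every cell has law $P$, and $X^0$ is independent of $X^*$.

### 2.3. Information Inequalities and the Hardness of Linear Equations

We use the chain rule, the data processing inequality, Pinsker's inequality $\|P-Q\|^2\leq D(P\|Q)/2$ [20], and Hoeffding's inequality. We also use the simplest Groups-Decomposition inequality [3,4]: if $Z_1,\dots,Z_m$ are independent, then

$$\sum_i I(Z_i;B)\leq H(B).\tag{1}$$

By the sparsification lemma, ETH implies that 3SAT formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [21]. For a list of linear equations, let $u$ be the least fraction of them that an assignment violates. The following result is needed only for the lower bound on running time.

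**Lemma 1** (Almost linear hardness of linear equations; Moshkovitz and Raz [22])**.** *There is a polynomial-time reduction from 3SAT formulas of size $\nu$ to lists of linear equations over $\mathbb F_2$ of size $\nu^{1+o(1)}$. Satisfiable formulas give $u=o(1)$, and unsatisfiable formulas give $u\geq 1/2-o(1)$.*

## 3. Results

### 3.1. A Convex minInf Inequality on Arrays with Shared Marginals

Let $\Delta_nP$ be the family of symmetric arrays of order $n$ in which every cell has marginal $P$. It is nonempty, since one can repeat a single cell. Define

$$\mu_n(P)=\min_{Q\in\Delta_nP}I_Q(X^0;X^*).\tag{2}$$

The constraints are affine and fix $H(X^0)$. As with the unique information, the minimization therefore maximizes a concave conditional entropy and is a convex problem.

Every compatible distribution satisfies the entropic inequality $\mu_n(P)\leq0$. We call this the *minInf test of order $n$*. The condition $\mu_n(P)=0$ imposes a linear factorization constraint of the kind used to strengthen inflation in [23].

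Passing the minInf test implies passing the inflation test of the same order, because each diagonal cell is then independent of all the others. Passing either test implies passing it at all lower orders.

### 3.2. From Finite Arrays to Network Models

We show that, after conditioning on a small part of $X^*$, a cell is nearly compatible with the network. Set $\kappa=2^r r!$.

**Proposition 1** (Rounding of finite arrays)**.** *Suppose that $|S_v|\leq r$ for all $v$. Let $L\geq2$ be an integer, and let $Q$ be a symmetric array of order $n\geq2L^{2^{r-1}}$. Put $H_Q=\sum_vH(X_v^0)$. There are a collection $B$ of entries of $X^*$ and distributions $R_b\in\mathcal M(G)$ such that*

$$\mathbb E\,D\big(Q_{X^0|B}\,\|\,R_B\big)\leq\frac{\kappa H_Q}{L}.\tag{3}$$

*The collection $B$ contains at most $\kappa L^{2^r-1}$ entries of each variable and uses fewer than $2L^{2^{r-1}}$ distinct index values.*

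**Proof.** We may assume that $|S_v|=r$ for all $v$. Adding private dummy sources does not change $\mathcal M(G)$, and the array extends by ignoring their indices.

*Selection of entries.* Put $M_s=L^{2^{s-1}}$. Fix disjoint ordered sets $I_1,\dots,I_r$ of nonzero indices with $|I_s|=M_s$. This is possible because $M_1+\dots+M_s<2M_s$.

Given integers $a=(a_1,\dots,a_r)$ with $0\leq a_s\leq M_s$, let $J_s$ consist of the first $a_{s'}$ elements of $I_{s'}$ for all $s'\leq s$. An entry with $q$ nonzero indices is *selected* if these indices can be listed so that the $s$th lies in $J_s$, for $s=1,\dots,q$. The number of selected entries of one variable with $q$ nonzero indices is at most

$$r!\,|J_1|\cdots|J_q|\leq r!\,2^qL^{2^q-1}.\tag{4}$$

For each set $T$ contained in some $S_v$, let $\Lambda_T$ collect the selected entries whose index is zero exactly at the sources in $T$. Put $B=\Lambda_\varnothing$. Equation (4) with $q=r$ bounds its size. Note that $X_v^0$ belongs to $\Lambda_{S_v}$.

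Order the sets $T$ by size, breaking ties arbitrarily. Write $\Lambda_{<T}$ for all earlier blocks and $\Lambda_{\subsetneq T}$ for the blocks of proper subsets of $T$.

*The model.* Given $B=b$, draw each $\Lambda_T$ in turn from $Q(\Lambda_T|\Lambda_{\subsetneq T})$, defined arbitrarily on null conditioning values. For each $T$, use an independent seed stored in one of the sources in $T$. Variable $X_v$ has access to the seeds of all $T\subseteq S_v$, so it can compute $\Lambda_{S_v}$. The resulting law $R_b$ of $X^0$ is therefore compatible. By the chain rule and data processing,

$$\mathbb E\,D\big(Q_{X^0|B}\|R_B\big)\leq\sum_{T\neq\varnothing}\big[\Phi_T(a)-H(\Lambda_T|\Lambda_{<T})\big],\qquad \Phi_T(a)=H(\Lambda_T|\Lambda_{\subsetneq T}).\tag{5}$$

*One term of the sum.* Suppose that $a_s<M_s$ for all $s$. Fix $T\neq\varnothing$ and put $q=r-|T|$. Let $a^+$ be $a$ with $a_{q+1}$ increased by one, and let $p$ be the index that this adds. Then $p$ joins $J_{q+1},\dots,J_r$, and $\Lambda_T$ is unchanged.

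Let $\pi$ exchange the copies $0$ and $p$ of every source outside $T$. It fixes the entries of $\Lambda_T$ and $\Lambda_{\subsetneq T}$. Any other earlier block $\Lambda_{T'}$ has $T'\not\subseteq T$ and $|T'|\leq|T|$, so its entries have at least $q$ nonzero indices. The map $\pi$ replaces their zeros in $T'\setminus T$ by $p$. Listing these new indices last shows that the image is selected by $a^+$. Its zero set is $T'\cap T$, a proper subset of $T$. Hence

$$H(\Lambda_T|\Lambda_{<T})\overset{(a)}{=}H(\Lambda_T|\pi\Lambda_{<T})\overset{(b)}{\geq}\Phi_T(a^+).\tag{6}$$

Equality (a) is symmetry. Inequality (b) holds because $\pi\Lambda_{<T}$ is contained in the collection $\Lambda_{\subsetneq T}$ selected by $a^+$.

*Averaging.* Draw the $a_s$ independently and uniformly from $\{0,\dots,M_s-1\}$. The differences $\Phi_T(a)-\Phi_T(a^+)$ telescope in $a_{q+1}$. Their mean is therefore at most $\mathbb E H(\Lambda_T)/M_{q+1}$.

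By Equation (4), the sets of size $r-q$ together contribute at most $r!\,2^qH_Q/L$. The sum over $q=0,\dots,r-1$ is at most $\kappa H_Q/L$, so some $a$ satisfies Equation (3). □

Suppose that the cells have law $P$, and write $H_P=\sum_vH(X_v)$. The triangle inequality and Pinsker's inequality give

$$d_G(P)\leq\mathbb E\|P-Q_{X^0|B}\|+\mathbb E\|Q_{X^0|B}-R_B\|\leq\sqrt{I(X^0;B)+\kappa H_P/L}.\tag{7}$$

In particular, for $n\geq2L^{2^{r-1}}$,

$$d_G(P)^2\leq\mu_n(P)+\frac{\kappa H_P}{L}.\tag{8}$$

The single sequence of minInf tests thus rejects every distribution at positive distance from the model. The required order depends on the alphabets only through the entropies.

### 3.3. Upper Bounds for All Networks

**Theorem 1** (Sufficient order, sample size, and time)**.** *Let $G$ be a network with $|S_v|\leq r$ for all $v$. Let $0<\varepsilon\leq1$ and $L=\lceil3\kappa h/\varepsilon^2\rceil$. If $d_G(P)\geq\varepsilon$, then:*

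*(i) $P$ fails the minInf test of order $2L^{2^{r-1}}$.*

*(ii) $P$ fails the inflation test of order $4L^{2^r}$.*

*(iii) For every $0<\eta<1$ there is a test, depending on $P$, that uses $O(L^{2^r}+\varepsilon^{-2}\log(1/\eta))$ independent samples. It rejects with probability at most $\eta$ under every distribution in $\mathcal M(G)$, and with probability at least $1-\eta$ under $P$.*

*Moreover:*

*(iv) For every $P$, a linear program of size $\exp(O(L^{2^r}))$ computes $d_G(P)$ to within $\varepsilon$.*

**Proof.** (i) Equation (8) and $H_P\leq h$ give $\mu_n(P)\geq2\varepsilon^2/3$.

(ii) Suppose that $P$ passes at order $n=4L^{2^r}$, and apply Proposition 1 to the array that shows this. At least $n/2$ diagonal cells use no index occurring in $B$. They are independent, and each has the same joint law with $B$ as $X^0$. Equation (1) gives

$$I(X^0;B)\leq\frac{2H(B)}{n}\leq\frac{\kappa h}{2L}.$$

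Equation (7) then gives $d_G(P)^2\leq\varepsilon^2/2$, a contradiction.

(iii) We construct a small family $\mathcal F$ of events such that every compatible distribution overweights one of them. By the usual volume bound, $\mathcal M(G)$ contains an $\varepsilon/8$-net $\mathcal N$ with $|\mathcal N|\leq(9/\varepsilon)^{|\mathcal X|}$.

Take a nonempty $\mathcal N'\subseteq\mathcal N$. Draw $R$ uniformly from $\mathcal N'$ and generate an array from a model of $R$. The resulting law $Q$ is symmetric. Proposition 1 and Pinsker's inequality give $\mathbb E\|Q_{X^0|B}-R_B\|\leq\varepsilon/2$. Since every $R_b$ is at distance at least $\varepsilon$ from $P$,

$$\mathbb E\|Q_{X^0|B}-P\|\geq\varepsilon/2.$$

For each value $b$, choose an event $A_b$ with $Q(X^0\in A_b|B=b)-P(A_b)=\|Q_{X^0|B=b}-P\|$. Given $R$, the cell $X^0$ has law $R$ and is independent of $B$. Therefore

$$\mathbb E\,[R(A_B)-P(A_B)]\geq\varepsilon/2.$$

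The quantity in brackets is at most one. So at least a fraction $\varepsilon/4$ of the elements $R\in\mathcal N'$ satisfy $R(A_b)-P(A_b)\geq\varepsilon/4$ for some $b$.

Start with $\mathcal N'=\mathcal N$. Add all the events $A_b$ to $\mathcal F$, remove these elements from $\mathcal N'$, and repeat. The process ends within $1+(4/\varepsilon)\log|\mathcal N|$ rounds. Each round adds at most $\exp(\kappa L^{2^r-1}h)$ events, so $\varepsilon^{-2}\log|\mathcal F|=O(L^{2^r})$. Every $R\in\mathcal M(G)$ now has some $A\in\mathcal F$ with $R(A)\geq P(A)+\varepsilon/8$.

Reject $G$ when the empirical frequency of every $A\in\mathcal F$ is below $P(A)+\varepsilon/16$. With $m$ samples, Hoeffding's inequality bounds both error probabilities by $|\mathcal F|e^{-m\varepsilon^2/128}$.

(iv) Add dummy sources as in Proposition 1, and keep only the entries selected by $a=(M_1,\dots,M_r)$. By Equation (4), there are at most $2\kappa L^{2^r-1}$ of them per variable. Let $\bar B$ denote those with no zero index.

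The unknown of the program is the joint law $Q$ of the retained entries. The constraints are the equalities in law between $(\Lambda_T,\Lambda_{<T})$ and its image under $\pi$, for all $a$ and $T$ used in Equation (6). They are linear and involve only retained entries. Minimize

$$\tau=\|Q_{X^0,\bar B}-P\otimes Q_{\bar B}\|.$$

This is a linear program of the stated size.

Each compatible $R$ gives a feasible point with value $\|R-P\|$, so the optimum satisfies $\tau\leq d_G(P)$. Conversely, the proof of Proposition 1 applies to every feasible point, with $h$ in place of $H_Q$ and with $B\subseteq\bar B$. The first inequality in Equation (7) then gives $d_G(P)\leq\tau+\varepsilon/2$. □

### 3.4. Shortening the Answers of a Linear Game with One Additional Source

For the lower bounds, we first replace the network by a game. A *linear game* $\Gamma$ over a field $\mathbb F$ has players $0,\dots,s$ and independent uniform *labels* $z=(z_0,\dots,z_s)$. Player $v$ sees every label except $z_v$ and answers a vector $c_v$ over $\mathbb F$. The players win if they satisfy the checks

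$$\sum_v\langle w_{ev}(z),c_v\rangle=f_e(z),\qquad e=1,\dots,k.\tag{9}$$

Let $\mathrm{fail}(\Gamma)$ be the least probability of losing. Shared randomness independent of the labels does not lower it.

Fix $r\geq2$, and let $C_r$ denote constants that depend only on $r$. Let $N$ be a sufficiently large power of 4, and let $\mathbb F$ be the field with $N^2$ elements. Consider $K\leq N^3$ equations with $N$ unknowns and coefficients in $\mathbb F_2$:

$$\langle w_y,\alpha\rangle=f_y,\qquad y=1,\dots,K.\tag{10}$$

The least violated fraction $u$ is the same over $\mathbb F_2$ and over $\mathbb F$. Indeed, an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1, applied to each coordinate, preserves every satisfied equation.

The system is a game $\Gamma_0$ with one player, who sees nothing. Its label is $y$, its answer is $\alpha$, and $\mathrm{fail}(\Gamma_0)=u$.

We construct $\Gamma_{s+1}$ from $\Gamma_s$ for $s=0,\dots,r-1$. Let $\ell=2^t\geq2$ be the least power of two such that no answer in $\Gamma_s$ is longer than $\ell^2$. Pad answers and weights with zeros, and split each into $\ell$ blocks in $\mathbb F^\ell$. Associate with them the vector polynomials

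$$\hat c(\xi)=\sum_{i=0}^{\ell}c^{(i)}\xi^i,\qquad\check w(\xi)=\sum_{i=0}^{\ell-1}w^{(i)}\xi^{\ell-1-i}.$$

The additional block $c^{(\ell)}$ is free. Whatever its value, the coefficient of $\xi^{\ell-1}$ in $\langle\check w,\hat c\rangle$ is $\langle w,c\rangle$. Fix a set $\Omega$ of $4\ell$ nonzero field elements. For $\rho\in\mathbb F^t$, put $g(\rho)=\bigotimes_{i=1}^t(1,\rho_i)\in\mathbb F^\ell$.

In $\Gamma_{s+1}$, each old label $z_v$ is extended by a uniform $\rho_v\in\mathbb F^t$. The new label $z_{s+1}=\zeta$ is uniform in $\Omega$. Each old player answers $c_v'\in\mathbb F^\ell$. The new player answers the coefficients of polynomials $p_1,\dots,p_k$ of degree less than $2\ell$ and $q_0,\dots,q_s$ of degree at most $\ell$. The checks are

$$[\xi^{\ell-1}]\,p_e=f_e,\qquad e=1,\dots,k,\tag{11a}$$

$$\sum_{v\leq s}\langle\check w_{ev}(\zeta),c_v'\rangle=p_e(\zeta),\qquad e=1,\dots,k,\tag{11b}$$

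$$\langle g(\rho_v),c_v'\rangle=q_v(\zeta),\qquad v=0,\dots,s.\tag{11c}$$

The coin $\rho_v$ tests player $v$. It is placed in the one label that this player cannot see and the new player can, so it needs no further source.

The construction has three properties.

**(P1) Honest answers.** Every $\alpha\in\mathbb F^N$ determines a strategy recursively, by $c_v'=\hat c_v(\zeta)$, $p_e=\sum_v\langle\check w_{ev},\hat c_v\rangle$, and $q_v=\langle g(\rho_v),\hat c_v\rangle$. The new player sees all old labels and can compute these polynomials. The strategy wins whenever $\alpha$ satisfies equation $y$. The free blocks may take any values known to the new player. They are zero unless stated otherwise.

**(P2) Size.** The number of checks grows from $k$ to $2k+s+1$ and stays below $C_r$. The largest answer length changes from $\sigma$ to a value between $\sqrt\sigma$ and $C_r\sqrt\sigma$. In $\Gamma_r$ it therefore lies between $N^{1/2^r}$ and $C_rN^{1/2^r}$. The labels have at most $C_r\log^2N$ bits.

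**(P3) Dependence on the first label.** By induction on Equation (11), the weights of the players $v\geq1$ never depend on $z_0$.

To analyze dishonest strategies, call a table $\Omega\to\mathbb F^m$ *close* if it differs at no more than $\ell/r$ points from a vector polynomial of degree at most $\ell$. This polynomial is unique, because distinct ones differ at $3\ell$ points or more. The next lemma is a form of the tests in [15,16], and Appendix A gives a proof.

**Lemma 2** (Proximity test)**.** *If $T:\Omega\to\mathbb F^\ell$ is not close, then $\langle g(\rho),T\rangle$ is close with probability at most $t\ell/|\mathbb F|$ over a uniform $\rho$.*

**Lemma 3** (Soundness of one step)**.** *For $0\leq s<r$,*

$$\mathrm{fail}(\Gamma_s)\leq4r\,\mathrm{fail}(\Gamma_{s+1})+\frac{rt\ell}{|\mathbb F|}.$$

**Proof.** Take an optimal strategy for $\Gamma_{s+1}$. Once the old labels and their extensions are fixed, the answer of each player $v\leq s$ is a table $T_v(\zeta)$. If $T_v$ is close, let $\hat c_v$ be its polynomial and read an old answer $c_v$ from its coefficients. Otherwise put $c_v=0$. Regarding the $\rho_v$ as shared randomness, this is a strategy for $\Gamma_s$.

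Consider the event that the checks fail for at most $\ell/r$ of the $4\ell$ values of $\zeta$. By Markov's inequality, its complement has probability at most $4r\,\mathrm{fail}(\Gamma_{s+1})$.

On this event, Equation (11c) makes every $\langle g(\rho_v),T_v\rangle$ close. The table $T_v$ is independent of $\rho_v$. By Lemma 2, all the tables $T_v$ are then close, outside a further event of probability at most $rt\ell/|\mathbb F|$.

In the remaining case, Equation (11b) shows that $p_e$ and $\sum_v\langle\check w_{ev},\hat c_v\rangle$ agree at $4\ell-(s+2)\ell/r\geq2\ell$ points or more. Both have degree less than $2\ell$, so they are equal. Equation (11a) now gives Equation (9). □

At every step $\ell\leq C_r\sqrt N$, while $|\mathbb F|=N^2$. Iterating Lemma 3 gives, for large $N$,

$$u\leq(4r)^r\,\mathrm{fail}(\Gamma_r)+1/N.\tag{12}$$

### 3.5. Encoding a Linear System in an Observed Distribution

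A game only asks the players to win, whereas a causal model must reproduce a whole distribution. We need a distribution that can be written down without knowing $\alpha$, and that any solution reproduces using only the sources of $G_r$.

Write the checks of $\Gamma_r$ in matrix form as $\sum_vW_v(z)c_v=f(z)$. Define a game $\Gamma^*$ by appending a uniform bit $\beta$ to the label $z_0$ and a vector $o$ to the answer of player 0. Its check is

$$\beta\,\big(W_0(z)c_0-f(z)\big)+\sum_{v\geq1}W_v(z)c_v+o=0.\tag{13}$$

The offset $o$ will allow the answers to be masked. The bit $\beta$ prevents the offset from being used to cheat.

Define $P$ as follows. All labels and all vectors $c_0,\dots,c_r$ are independent and uniform, and $o$ is determined by Equation (13). The variable $X_v$ consists of the labels seen by player $v$ and that player's answer. By (P2),

$$N^{1/2^r}\leq h\leq C_rN^{1/2^r}\log N.\tag{14}$$

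The table of $P$ can be written in time polynomial in $|\mathcal X|$ and $N$.

**Lemma 4** (Simulation from an assignment)**.** *Let each source $U_j$ of $G_r$ carry the label $z_j$ and independent uniform masks. For every $\alpha\in\mathbb F^N$ there are mechanisms for $G_r$ with the following property. Conditionally on any labels $z$ whose equation $y$ is satisfied by $\alpha$, the outputs have law $P(\cdot\,|z)$.*

**Proof.** Store a uniform vector $\omega_0$ in $U_1$, which players 0 and $r$ both see because $r\geq2$. They use it as the free block of player 0 in the last step of the construction. Let $c_v^\alpha$ be the resulting honest answers. The answer $c_0^\alpha$ contains the summand $\zeta^\ell\omega_0$ with $\zeta\neq0$, so it is uniform.

For each $v\geq1$, store a uniform vector $\omega_v$ in a source other than $U_0$ and $U_v$. Players 0 and $v$ both see it. Use the answers

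$$c_0=c_0^\alpha,\qquad c_v=\beta c_v^\alpha+\omega_v\quad(v\geq1),\qquad o=-\sum_{v\geq1}W_v(z)\omega_v.$$

Player 0 can compute $o$ by (P3). Given the labels, the vectors $c_0,\dots,c_r$ are independent and uniform. If $\alpha$ satisfies equation $y$, then Equation (13) holds by (P1). □

In the other direction, a model close to $P$ must generate each label essentially from its own source. This is a robust form of an argument of Fritz [11], and Appendix B gives a proof.

**Lemma 5** (From models to strategies)**.** $\mathrm{fail}(\Gamma^*)\leq8r^2\,d_{G_r}(P)$.

**Proposition 2** (Distance to compatibility measures unsolvability)**.** *For $r\geq2$ and every sufficiently large power $N$ of 4, the distribution associated with the system (10) satisfies*

$$\frac{u-1/N}{16r^2(4r)^r}\leq d_{G_r}(P)\leq u.$$

**Proof.** The upper bound follows from Lemma 4 with an optimal $\alpha$.

For the lower bound, take an optimal strategy for $\Gamma^*$. Keep $c_0$. Let each player $v\geq1$ answer the difference between its answers for $\beta=1$ and $\beta=0$. Neither $c_0$ nor $o$ depends on $\beta$. Whenever both instances of Equation (13) hold, subtracting them gives the check of $\Gamma_r$.

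Hence $\mathrm{fail}(\Gamma_r)\leq2\,\mathrm{fail}(\Gamma^*)$. Combine this with Lemma 5 and Equation (12). □

### 3.6. Matching Lower Bounds

Put $\varepsilon_r=1/(80r^2(4r)^r)$. By Proposition 2, $u\geq1/4$ implies $d_{G_r}(P)\geq\varepsilon_r$ for large $N$.

**Theorem 2** (Necessary order, sample size, and time)**.** *Let $r\geq2$. For every sufficiently large power $N$ of 4, there is a distribution $P$ that satisfies Equation (14) and $d_{G_r}(P)\geq\varepsilon_r$, and has the following properties. Here $n_0=\lfloor N/(6\log_2N)\rfloor$.*

*(i) $P$ passes the minInf test of every order $n\leq\sqrt N/10$.*

*(ii) $P$ passes the inflation test of every order $n\leq n_0$.*

*(iii) Suppose that a test uses $m\leq n_0$ independent samples and rejects with probability at most $\eta$ under every distribution in $\mathcal M(G_r)$. Then it rejects with probability at most $\eta+1/N$ under $P$.*

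*Moreover:*

*(iv) Under ETH, for no $\delta>0$ can $d_{G_r}$ be approximated to within $\varepsilon_r/3$, from the table of a distribution, in time $\exp(O(h^{2^r-\delta}))$.*

**Proof.** *Choice of the system.* Take $K=N^3$, and draw all $w_y\in\mathbb F_2^N$ and $f_y\in\mathbb F_2$ independently and uniformly. With probability tending to one, the system has three properties.

First, $u\geq1/4$. By Hoeffding's inequality and a union bound over assignments, this fails with probability at most $2^Ne^{-K/8}$.

Second, any $n_0$ vectors $w_y$ with distinct indices are linearly independent. This fails with probability at most $K^{n_0}2^{-N}\leq2^{-N/2}$.

The third property concerns $\Gamma_1$, in which $\ell=\sqrt N$. The honest answer of player 0 consists of $\ell$ linear functionals of $\alpha$, determined by $z_1$. That of player 1 consists of $3\ell+1$ functionals, determined by $z_0$ and its vector $w_y$. One of the latter is $w_y$ itself.

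Put $n_1=\lfloor\ell/10\rfloor$. Given $n_1-1$ values of each of these two labels, let $\mathcal V\subseteq\mathbb F^N$ be the span of all the corresponding functionals. Then $\dim\mathcal V\leq5\ell n_1\leq N/2$. We require, for every such list, that

$$w_y\notin\mathcal V\quad\text{whenever equation }y\text{ does not occur in the list.}\tag{15}$$

For a fixed list and such a $y$, the vector $w_y$ is independent of $\mathcal V$. The space $\mathcal V$ contains at most $2^{N/2}$ binary vectors, since its projection onto some $\dim\mathcal V$ coordinates is injective. So the requirement fails with probability at most $2^{-N/2}$. There are only $\exp(O(\sqrt N\log^2N))$ choices of the list and of $y$.

Fix a system with all three properties, and let $P$ be its distribution.

(ii) Give each of the $n$ copies of each source an independent label and independent masks. The copies of $U_0$ carry at most $n_0$ equations, which are therefore consistent. Draw $\alpha$ uniformly from their solutions in $\mathbb F^N$, and fill every entry using the mechanisms of Lemma 4 for this $\alpha$. The resulting array is symmetric.

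Different diagonal cells use different masks. Given all the labels and $\alpha$, these cells are thus independent, and each has law $P(\cdot\,|z)$ for its own labels $z$. Their labels are independent and uniform, so the diagonal has law $P^{\otimes n}$.

(i) Use the same array with $n=n_1$. Every cell has law $P$, and we show that $X^0$ is independent of $X^*$.

Let $\mathcal V$ be the space determined by the labels of the nonzero copies. The honest answers in all later games are computed from those in $\Gamma_1$. Hence $X^*$ is a function of the labels and masks of the nonzero copies, and of the values that the functionals in $\mathcal V$ take on $\alpha$.

Condition on all labels, and let $y$ be the equation carried by copy 0 of $U_0$. Compare the law of $\alpha$ with the uniform law on the solutions of the equations carried by the nonzero copies. If $y$ is among those equations, the two laws coincide. Otherwise $w_y\notin\mathcal V$ by Equation (15), while $\mathcal V$ contains the vectors of all those equations. Under the second law, $\langle w_y,\alpha\rangle$ is then uniform and independent of the values of $\mathcal V$. Imposing equation $y$ does not change the law of these values.

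In both cases, the conditional law of $X^*$ does not depend on the labels of the cell $X^0$. Finally, the masks of copy 0 do not enter $X^*$. By Lemma 4, they give $X^0$ the law $P(\cdot\,|z)$ conditionally on all labels, on $\alpha$, and on the other masks. Thus $X^0$ is independent of $X^*$, and $\mu_n(P)=0$.

(iii) For $\alpha\in\mathbb F_2^N$, let $Y_\alpha$ be the set of equations that it satisfies. When $Y_\alpha\neq\varnothing$, put $R_\alpha=P(\cdot\,|\,y\in Y_\alpha)$. This distribution is compatible by Lemma 4, since $U_0$ can draw $y$ uniformly from $Y_\alpha$.

Choose $\alpha$ with probability proportional to $|Y_\alpha|^m$, and then draw $m$ samples from $R_\alpha$. The probability of a sequence $(y_1,\dots,y_m)$ is proportional to the number of its common solutions. By linear independence, it is proportional to $2^\theta$, where $\theta$ is the number of terms that repeat an earlier term. Under uniform sampling,

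$$\mathbb E\,2^\theta\leq\prod_{i=0}^{m-1}(1+i/K)\leq e^{m^2/(2K)}.$$

The density of the sequence with respect to the uniform law is therefore at least $e^{-m^2/(2K)}$. Given the $y_i$, the remaining coordinates have the same law as under $P^{\otimes m}$. This mixture of compatible product laws is hence within $m^2/(2K)\leq1/N$ of $P^{\otimes m}$. The test rejects it with probability at most $\eta$, which proves the claim.

(iv) Apply Lemma 1 to a formula with $\nu$ clauses. Add unused unknowns so that $N=\nu^{1+o(1)}$ is a power of 4 and $K\leq N^3$. The table of the associated distribution can be written in time $2^{o(\nu)}$.

By Proposition 2, its distance from the model is $o(1)$ if the formula is satisfiable and at least $\varepsilon_r$ otherwise. Equation (14) gives $h^{2^r-\delta}=o(\nu)$. The supposed algorithm would therefore contradict ETH. □

By Equation (14), $N$ equals $h^{2^r}$ up to powers of $\log h$. Theorems 1 and 2 therefore give Table 1. The lower bounds extend to other networks.

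**Corollary 1** (Networks containing a minimal set without a common parent)**.** *Let $r\geq2$. Suppose that a network $G$ has $r+1$ observed variables such that any $r$ of them have a common parent, but all $r+1$ do not. Then Theorem 2 holds for $G$, with the constant in Equation (14) depending on $G$.*

**Proof.** Name these variables $X_0,\dots,X_r$, and make all other variables constant. Each source of $G$ misses some $X_v$ and can be merged into $U_v$. The marginal of every model for $G$ is thus a model for $G_r$.

Conversely, for each $v$ some source of $G$ is a parent of exactly the other $r$ of these variables. Use it as $U_v$ and ignore the remaining sources. This turns models and arrays for $G_r$ into models and arrays for $G$. □

## 4. Discussion

For discrete networks, we have given quantitative answers to the questions raised in [4]. One sequence of convex minInf inequalities suffices, and Equation (8) bounds its error in terms of the observed entropies. Theorem 2(i) shows that the power $n^{-1/2^{r-1}}$ in this bound cannot be improved.

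The minInf test can also be much stronger than inflation of the same order. The distribution of Theorem 2 passes inflation up to order $N/(6\log_2N)$, whereas Theorem 1 shows that it fails the minInf test at order $\sqrt N\,\mathrm{polylog}\,N$.

The bounds on samples and time apply to every method. For three variables with $d$ values each, certifying a common ancestor for a given alternative at a small constant distance takes about $(\log d)^4$ samples in the worst case. For four variables it takes about $(\log d)^8$. The two halves of the proof give the same explanation of these exponents. Conditioning on about $h^{2^r}$ bits always reduces an array to an approximate network model, and a distribution can force its models to encode nearly that many bits.

The results have several limits. The hard distributions are constructed for the purpose, and $\varepsilon_r$ is small, so typical data may be much easier. The test of Theorem 1(iii) is valid against the whole null hypothesis, but its power is guaranteed only for the specified alternative, and we give no efficient way to find it. Structures with arrows between observed variables, including the instrumental scenario, are not covered by the upper bounds.

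Two problems remain open. One is to determine the exponents of each individual network, since counting parents gives only the worst case. The other is the analogous question for quantum sources, where inflation is known to be complete for tree networks [24]. Our rounding argument shares its blocks $\Lambda_T$ among several variables, so it does not extend directly to that setting.

## Appendix A. Proof of Lemma 2

Split a table that is not close into two halves, $T=(T',T'')$. Call $\gamma\in\mathbb F$ *good* if $T'+\gamma T''$ is close. We show that at most $\ell$ values are good.

Suppose that at least two values are good. Solving two linear equations gives vector polynomials $C',C''$ of degree at most $\ell$ that agree with $T',T''$ outside a set of at most $2\ell/r$ points. Let $E$ be the exact set where $(T',T'')\neq(C',C'')$. Since $T$ is not close, $|E|>\ell/r$.

For any good $\gamma$, the polynomial near $T'+\gamma T''$ differs from $C'+\gamma C''$ at no more than $3\ell/r<3\ell$ points. The two polynomials are therefore equal. It follows that

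$$(T'-C')+\gamma(T''-C'')$$

vanishes at some point of $E$. Each point of $E$ allows at most one such $\gamma$. Hence at most $|E|\leq2\ell/r\leq\ell$ values are good.

The table $\langle g(\rho),T\rangle$ results from $t$ successive operations of this kind with independent coefficients. A union bound completes the proof. □

## Appendix B. Proof of Lemma 5

Let $R\in\mathcal M(G_r)$ and $\delta=\|P-R\|$. Under $R$, with probability at least $1-\delta$, all reports of each label agree and Equation (13) holds. For each $j$, let $Z_j$ be the report of $z_j$ by one fixed player other than $j$.

For $v\neq j$, player $v$ also reports $z_j$, and that report does not depend on $U_v$. Resampling $U_v$ therefore changes $Z_j$ with probability at most $2\delta$. Resample the $r$ sources other than $U_j$ in turn, and then fix their new values by averaging. This gives a function $\psi_j$ with

$$\Pr[\psi_j(U_j)\neq Z_j]\leq2r\delta.$$

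Put $\delta'=(1+2r(r+1))\delta$. With probability at least $1-\delta'$, the answers satisfy Equation (13) for the labels $(\psi_j(U_j))_j$. The law of these labels is within $\delta'$ of the uniform law.

For each $j$ and each value $z_j$, independently sample $U_j$ conditionally on $\psi_j(U_j)=z_j$. Use an arbitrary value if that event is null. Treat all these samples as shared randomness. Given labels, each player applies its mechanism to the samples indexed by the labels that it sees.

This is a strategy for $\Gamma^*$. It loses with probability at most $\delta'$ when the labels are distributed as $(\psi_j(U_j))_j$. Under uniform labels, it therefore loses with probability at most $2\delta'\leq8r^2\delta$. Taking the infimum over $R$ proves the lemma. □
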